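\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\gp}{g_{\rm primal}}
\newcommand{\gd}{g_{\rm dual}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of the duality between mirror descent\\ and conditional gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach showed that mirror descent on a strongly convex problem coincides with a generalized conditional gradient method on its dual, and that primal values, dual values, Bregman divergences and duality gaps converge at rate $O(1/t)$. We derive all these rates, with and without line search, from one three-line computation on the Lagrangian. The proof needs no smoothness of conjugates, no three-point identity and no lemma on recurrences. Two of the bounds in the original statement are false as printed, and we prove their corrected forms. Two others were stated with half the constant that the original proof yields; a supplementary argument shows that they hold as stated.
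\end{abstract}

\section{Introduction}

Mirror descent~\cite{nemirovski,beck} is designed for non-smooth problems, and the conditional gradient method~\cite{frank,jaggi} for smooth problems on sets over which linear functions are easy to optimize. Bach~\cite{bach} proved that convex duality turns one into the other, with explicit guarantees on both sides. The identification takes a few lines. The work lies in the guarantees, which he obtains from a primal analysis with Bregman divergences, a separate dual analysis, and a lemma on sequences with a different proof for each step-size rule.

The simplest later treatment that we know is due to Pe\~na~\cite[Corollaries 2 and 4]{pena} (see also~\cite{gutman}). It bounds primal and dual values together, through an identity involving Bregman divergences of a conjugate function, a curvature condition and two inductions. These corollaries do not cover the divergence from the solution, the gaps at the iterates, or Bach's line search. Gaps at the iterates are usually handled by estimating sums of step sizes and of their squares over a window of iterations~\cite{bach,freund}.

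In this paper, we (a) obtain the progress of one iteration directly from the Lagrangian, (b) remove the primal analysis, by noting that the Bregman divergence is at most the dual error, and (c) treat both step-size rules at once, with a pigeonhole argument in place of the window sums. The complete proof is in Sections~\ref{sec:mirror} and~\ref{sec:cg}. Appendix~\ref{app:half} gains a further factor of two, which is stated in~\cite{bach} but does not follow from the proof given there.

We consider the minimization of $\gp(x)=h(x)+f(Ax)$ over $\rb^p$, where $A\in\rb^{n\times p}$, under the assumptions of~\cite{bach}:
\begin{itemize}
\item[--] \emph{$f:\rb^n\to\rb$ is convex and Lipschitz-continuous.} The domain $C$ of its conjugate $f^\ast$ is then convex and bounded, and $f(z)=\max_{y\in C}y^\top z-f^\ast(y)$, the maximizers being the subgradients of $f$ at $z$~\cite[Corollary 13.3.3, Theorems 23.4 and 23.5]{rockafellar}.
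\item[--] \emph{$h$ is proper, lower-semicontinuous and $\mu$-strongly convex} for the Euclidean norm, with domain $K$. Any such function has a unique minimizer $x$, and its value at $x'$ exceeds the minimum by at least $\frac{\mu}{2}\|x'-x\|^2$. We call this property quadratic growth.
\end{itemize}
Let $x_\ast$ be the minimizer of $\gp$, and set
$$
g_\ast=\gp(x_\ast),\qquad R=\sup_{y,y'\in C}\|A^\top(y-y')\|,\qquad M=R^2/\mu .
$$
The Lagrangian $L(x,y)=h(x)+y^\top Ax-f^\ast(y)$, defined on $K\times C$, is $\mu$-strongly convex in $x$ and concave in $y$. The primal objective, the dual objective and the gap are
$$
\gp(x)=\max_{y\in C}L(x,y),\qquad \gd(y)=\min_{x\in K}L(x,y),\qquad \gap(x,y)=\gp(x)-\gd(y).
$$
In particular $\gd(y)\leqslant L(x_\ast,y)\leqslant g_\ast$, so that a bound on $g_\ast-\gd(y)$ also bounds the dual suboptimality of $y$.

In this notation, the \emph{generalized conditional gradient method}, started from $y_0\in C$, reads
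\begin{equation}\label{eq:cg}
\left\{\begin{array}{rcl}
x_{t-1}&=&\arg\min_{x\in K}L(x,y_{t-1}),\\[1mm]
\bar y_{t-1}&\in&\arg\max_{y\in C}L(x_{t-1},y),\\[1mm]
y_t&=&(1-\rho_t)y_{t-1}+\rho_t\bar y_{t-1}.
\end{array}\right.
\end{equation}
The \emph{fixed} rule is $\rho_t=2/(t+1)$. The \emph{line-search} rule is $\rho_t=\min\{\gap(x_{t-1},y_{t-1})/M,1\}$, read as $1$ if $M=0$. The averaged iterate is $\bar x_t=\frac{2}{t(t+1)}\sum_{u=1}^t u\,x_{u-1}$.

The result to be proved is~\cite[Propositions 1--4]{bach}: the equivalence of \eq{cg} with mirror descent, together with the following bounds.\footnote{Numbering and constants refer to the arXiv version. The minima over $u$ are printed there with $\gap(x_t,y_t)$ in place of $\gap(x_u,y_u)$. Mirror descent is started as in Proposition 2 of~\cite{bach}, which the proof of its Proposition 1 also requires.}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
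\begin{tabular}{llll}
\hline
Quantity&Rule&Stated in~\cite{bach}&Proved here\\
\hline
$\gp(\bar x_t)-g_\ast$ and $D(x_\ast,x_t)$&fixed&$M/(t+1)$&$M/(t+1)$\\
$\min_{u<t}\gp(x_u)-g_\ast$&fixed&$M/(t+1)$, false&$2M/(t+3)$\\
$g_\ast-\gd(y_t)$&fixed&$2M/(t+1)$&$2M/(t+3)$\\
$g_\ast-\gd(y_t)$&line search&$2M/(t+3)$&$2M/(t+3)$\\
$\min_{u<t}\gap(x_u,y_u)$&fixed&$8M/(t+1)$&$5M/(t+2)$, $t\geqslant2$\\
$\min_{u<t}\gap(x_u,y_u)$&line search&$2M/(t+3)$, false&$4M/(t+2)$, $t\geqslant2$\\
\hline
\end{tabular}
\end{center}
Here $D$ is the Bregman divergence of $h$, defined in Section~\ref{sec:mirror}. For the first two rows, the argument in~\cite{bach} actually gives $2M/(t+1)$: a factor $2$ is lost in a division by $t(t+1)/2$. For the last row it gives $4M/(t+2)$, once a factor $4$ is restored at the end of the proof of its Lemma~1. Section~\ref{sec:cg} matches or improves, in every row, what that argument gives. Only the constant in the first row needs Appendix~\ref{app:half}.

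\section{Examples}
\label{sec:examples}

Two small problems show that the bounds marked as false must be changed, and that the condition $t\geqslant2$ is necessary. They are not used in the proofs.
\begin{itemize}
\item[--] \emph{Absolute value.} Let $n=p=1$, $A=1$, $f(z)=|z|$ and $h(x)=x^2/2$, so that $C=[-1,1]$, $M=4$ and $g_\ast=0$. From $y_0=-1$, the fixed rule gives $x_0=1$ and $x_1=-1$. Both have primal value $3/2>M/3$, which contradicts the stated bound of the second row at $t=2$.

\item[--] \emph{Maximum of affine functions.} Let $h(x)=\frac12\|x\|^2$ on $\rb^2$, and let the rows of $-A$ be $a_1=(0,0)$, $a_2=(8,0)$, $a_3=(1,4)$ and $a_4=(1,-4)$. Let $f(z)=\max_i(z_i-b_i)$, with $b=(\beta,0,0,0)$ and $\beta\geqslant65$. Then $C$ is the simplex with vertices $e_1,\dots,e_4$, and $M=65$. The minimizer of $L(\cdot,y)$ is $x=\sum_iy_ia_i$, and
$$
\gap(x,y)=\|x\|^2+b^\top y-\min_i\,(a_i^\top x+b_i).
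$$
From $y_0=e_1$ we get $x_0=0$ and a gap equal to $\beta$, so no gap bound in terms of $M$ holds at $t=1$. With line search and the admissible choices $\bar y_0=e_2$ and $\bar y_1=e_3$, we get $x_1=(8,0)$ with gap $56$, and then $x_2=\frac{32}{65}(4,7)$ with gap $\frac{1792}{65}>27$. All three gaps exceed $2M/5=26$. The stated bound of the last row thus fails at $t=2$, even if $u=t$ is allowed in the minimum.
\end{itemize}

\section{Mirror descent and the Lagrangian}
\label{sec:mirror}

Given a subgradient $h'(x_t)$ of $h$ at $x_t$, let $D(x,x_t)=h(x)-h(x_t)-(x-x_t)^\top h'(x_t)$. Mirror descent picks a subgradient $\bar y_{t-1}$ of $f$ at $Ax_{t-1}$, and minimizes $\rho_t\,x^\top[A^\top\bar y_{t-1}+h'(x_{t-1})]+D(x,x_{t-1})$. Dropping constants, this is
\begin{equation}\label{eq:md}
z_t=(1-\rho_t)h'(x_{t-1})-\rho_tA^\top\bar y_{t-1},\qquad x_t=\arg\min_{x\in K}\ h(x)-x^\top z_t .
\end{equation}
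By optimality, $z_t$ is a subgradient of $h$ at $x_t$, and we take $h'(x_t)=z_t$. If $h$ is essentially smooth, this is simply the gradient, since there is no other subgradient~\cite[Theorem 26.1]{rockafellar}. Otherwise it is the choice prescribed in~\cite{bach}. The next proposition is Bach's observation, stated for both cases at once.

\begin{proposition}[Equivalence of the two methods]\label{prop:equiv}
Let $y_0\in C$, and start mirror descent from $x_0=\arg\min_xL(x,y_0)$, with $h'(x_0)=-A^\top y_0$. For the same step sizes in $[0,1]$ and the same choices of $\bar y_t$, \eq{cg} and \eq{md} produce the same points $x_t$, and $h'(x_t)=-A^\top y_t$ for all $t$.
\end{proposition}
\begin{proof}
Assume the claim at time $t-1$. Both methods choose $\bar y_{t-1}$ among the subgradients of $f$ at $Ax_{t-1}$. Then $z_t=-A^\top y_t$, so that $h(x)-x^\top z_t$ and $L(x,y_t)$ differ by a constant and have the same minimizer.
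\end{proof}

\paragraph{Bregman divergence and dual error.}
Substituting $h'(x_t)=-A^\top y_t$ in the definition of $D$ gives
\begin{equation}\label{eq:breg}
D(x_\ast,x_t)=L(x_\ast,y_t)-L(x_t,y_t)\leqslant g_\ast-\gd(y_t).
\end{equation}
There is therefore no need to follow the divergence from one iteration to the next.

\section{Conditional gradient method and convergence rates}
\label{sec:cg}

\paragraph{Progress of one iteration.}
Let $\delta_u=\|x_u-x_{u-1}\|$ and $d_u=\|A^\top(\bar y_{u-1}-y_{u-1})\|\leqslant R$. The function $x\mapsto L(x,\bar y_{u-1})-L(x,y_{u-1})$ is affine, because $h$ cancels. Its slope has norm $d_u$, and by \eq{cg} its value at $x_{u-1}$ is $\gap(x_{u-1},y_{u-1})$. Concavity in $y$ and then quadratic growth in $x$ give
\begin{align}
\gd(y_u)=L(x_u,y_u)&\geqslant L(x_u,y_{u-1})+\rho_u\big[L(x_u,\bar y_{u-1})-L(x_u,y_{u-1})\big]\nonumber\\
&\geqslant\gd(y_{u-1})+\tfrac{\mu}{2}\delta_u^2+\rho_u\big[\gap(x_{u-1},y_{u-1})-d_u\delta_u\big]\label{eq:fine}\\
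&\geqslant\gd(y_{u-1})+\rho_u\,\gap(x_{u-1},y_{u-1})-\tfrac{M}{2}\rho_u^2,\label{eq:step}
\end{align}
where the last line minimizes over $\delta_u$. The line-search step maximizes the last line over $[0,1]$. Hence, \emph{under line search, \eq{step} remains true with any $\rho\in[0,1]$ in place of $\rho_u$}.

\eq{step} is the usual inequality for conditional gradient methods, derived in~\cite{bach} from the smoothness of $h^\ast$, and the remark on line search is standard (see, e.g.,~\cite[Remark 2.1]{martinez}). Viewing the method as a game follows~\cite{abernethy}, and tracking the minimum of a lower model such as $L(\cdot,y_u)$ is the idea of dual averaging~\cite{nesterov09,grimmer}. Below, the weighted sum is that of~\cite{freund,nesterov18,pena}, and the idea of looking for a small gap late in the run comes from~\cite{clarkson,jaggi}.

\begin{proposition}[Convergence of both methods, with or without line search]\label{prop:rates}
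Under either rule and for all $t\geqslant1$, each of
$$
\gp(\bar x_t)-g_\ast,\qquad\min_{u<t}\gp(x_u)-g_\ast,\qquad g_\ast-\gd(y_t),\qquad D(x_\ast,x_t)
$$
is at most $2M/(t+3)$. For $t\geqslant2$, $\min_{u<t}\gap(x_u,y_u)$ is at most $5M/(t+2)$ under the fixed rule, and at most $4M/(t+2)$ under line search.
\end{proposition}
\begin{proof}
Under either rule, \eq{step} holds with the step $2/(u+1)$. Multiplied by $W_u=u(u+1)/2$, it reads
$$
u\,\gp(x_{u-1})\leqslant W_u\,\gd(y_u)-W_{u-1}\,\gd(y_{u-1})+M\frac{u}{u+1}.
$$
We sum over $u$, and use the concavity of $u\mapsto u/(u+1)$ to replace $u$ by its mean $(t+1)/2$:
$$
\Big[\frac1{W_t}\sum_{u=1}^tu\,\gp(x_{u-1})-g_\ast\Big]+\Big[g_\ast-\gd(y_t)\Big]\leqslant\frac{Mt}{W_t}\cdot\frac{t+1}{t+3}=\frac{2M}{t+3}.
$$
Both brackets are nonnegative. The first one dominates the two primal errors (for $\bar x_t$, by convexity), and the second one dominates $D(x_\ast,x_t)$ by \eq{breg}. This proves the four bounds.

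Now let $t\geqslant2$ and $k=\lfloor t/2\rfloor$. Iterations $k+1,\dots,t$ together raise $\gd$ by at most $g_\ast-\gd(y_k)\leqslant2M/(k+3)$. Since $4(k+3)(t-k)\geqslant t^2+6t\geqslant(t+2)^2$, one of them, say iteration $u$, raises it by at most $8M/(t+2)^2$. Writing the step in \eq{step} as $\theta/(t+2)$, we get
$$
\gap(x_{u-1},y_{u-1})\leqslant\Big(\frac8\theta+\frac\theta2\Big)\frac{M}{t+2}.
$$
Under line search we may take $\theta=4$, and the factor is $4$. Under the fixed rule, $\theta=2(t+2)/(u+1)$ lies in $[2,4]$, and the factor is at most $5$.
\end{proof}

\section{Discussion}

We end with the scope of the argument and one question that it leaves open.
\begin{itemize}
\item[--] \textbf{Tools}: Prop.~\ref{prop:rates} rests on concavity in $y$, quadratic growth in $x$, one telescoping sum and the pigeonhole principle. Neither $h^\ast$ nor strong duality is used, and the equality $\sup_C\gd=g_\ast$ comes out as a consequence. The primal bounds also hold under line search, a case not stated in~\cite{bach}.

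\item[--] \textbf{Classical conditional gradient}: Let $\varphi$ be convex on $\rb^p$ with $\lambda$-Lipschitz gradient, and let $C$ be compact and convex. Take $h=\varphi^\ast$, $A=-I$ and $f$ the support function of $C$. Then Prop.~\ref{prop:half} below gives $\varphi(y_t)-\min_C\varphi\leqslant\lambda\,{\rm diam}(C)^2/(t+1)$ in the Euclidean norm, which halves the usual leading constant. Numerical evidence for such a bound appears in~\cite{taylor}, and~\cite{blocks} obtains the leading constant $1+1/m$ for methods built from blocks of length $m$. We know of no earlier proof for the unmodified method.

\item[--] \textbf{Gaps under line search}: Section~\ref{sec:examples} rules out $2M/(t+3)$ as a bound valid for all $t\geqslant2$. We do not settle whether it holds for large $t$.
\end{itemize}

\appendix

\section{Recovering the factor of two}
\label{app:half}

We prove here the first row of the table with the constant stated in~\cite{bach}. Two estimates of Section~\ref{sec:cg} leave room: Jensen's inequality ignored the strong convexity of $\gp$, and in a Euclidean space $d_u$ cannot stay close to $R$.

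\begin{proposition}[Sharper constant for the fixed rule]\label{prop:half}
If $\rho_u=2/(u+1)$ for all $u$, then $\gap(\bar x_t,y_t)\leqslant M/(t+1)$ for all $t\geqslant1$. The same bound holds for $\gp(\bar x_t)-g_\ast$, $g_\ast-\gd(y_t)$ and $D(x_\ast,x_t)$.
\end{proposition}
\begin{proof}
The second claim follows from the first one and \eq{breg}. The case $t=1$ is \eq{step} with $\rho_1=1$, so let $t\geqslant2$. Multiplying \eq{fine} by $W_u$ and summing gives
\begin{equation}\label{eq:sum}
\sum_{u=1}^tu\,\gp(x_{u-1})-W_t\,\gd(y_t)\leqslant\sum_{u=1}^t\Big[u\,d_u\delta_u-\frac\mu2W_u\delta_u^2\Big].
\end{equation}
Let $r_u=\|x_{u-1}-\bar x_t\|$. By Jensen's inequality for the convex function $\gp-\frac\mu2\|\cdot-\,\bar x_t\|^2$, the left-hand side is at least $W_t\,\gap(\bar x_t,y_t)+\frac\mu2\sum_{u=1}^tu\,r_u^2$.

For $u<t$ we have $\delta_u\leqslant r_u+r_{u+1}$. The Cauchy--Schwarz inequality gives $\frac12\delta_1^2\leqslant r_1^2+r_2^2$ and, for $2\leqslant u<t$,
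$$
\delta_u^2\leqslant\Big(\frac1u+\frac1{u+1}\Big)\big[u\,r_u^2+(u+1)r_{u+1}^2\big]\leqslant\frac{3u-1}{2W_u}\big[u\,r_u^2+(u+1)r_{u+1}^2\big].
$$
Hence $\sum_{u=1}^{t-1}\frac{W_u}{3u-1}\delta_u^2\leqslant\sum_{u=1}^tu\,r_u^2$, and therefore
$$
W_t\,\gap(\bar x_t,y_t)\leqslant\sum_{u=1}^{t-1}\Big[u\,d_u\delta_u-\frac\mu2\,\frac{3uW_u}{3u-1}\,\delta_u^2\Big]+\Big[t\,d_t\delta_t-\frac\mu2W_t\delta_t^2\Big].
$$
Maximizing each bracket over $\delta_u$ bounds the right-hand side by $Q_t/\mu$, where
$$
Q_t=\sum_{u=1}^{t-1}\frac{3u-1}{3(u+1)}\,d_u^2+\frac{t}{t+1}\,d_t^2 .
$$
By Lemma~\ref{lemma:var} below, $Q_t/\mu\leqslant tM/2$, and we conclude by dividing by $W_t$.
\end{proof}

The remaining lemma combines the update formula for a weighted variance with the bound of a variance by a diameter that underlies Jung's theorem (see, e.g.,~\cite{lim}).

\begin{lemma}\label{lemma:var}
Under the fixed rule, $Q_t\leqslant tR^2/2$ for all $t\geqslant2$.
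\end{lemma}
\begin{proof}
Define random points of $A^\top C$ by $S_0=A^\top y_0$ and, with independent coin tosses, $S_u=A^\top\bar y_{u-1}$ with probability $\rho_u$ and $S_u=S_{u-1}$ otherwise. Then $S_u$ has mean $A^\top y_u$. Its variance $V_u=\mathbb{E}\|S_u-A^\top y_u\|^2$ satisfies $V_0=0$ and
$$
V_u=(1-\rho_u)(V_{u-1}+\rho_ud_u^2),\qquad d_u^2+V_{u-1}=\mathbb{E}\|A^\top\bar y_{u-1}-S_{u-1}\|^2\leqslant R^2 .
$$
With $\rho_u=2/(u+1)$, these two relations give
$$
\frac{3u-1}{u+1}\,d_u^2=d_u^2+(u+1)V_u-(u-1)V_{u-1}\leqslant R^2+(u+1)V_u-uV_{u-1}.
$$
Summing over $u<t$ and using $d_t^2\leqslant R^2-V_{t-1}$, we obtain
$$
Q_t\leqslant\frac{(t-1)R^2+tV_{t-1}}{3}+\frac{t}{t+1}\,(R^2-V_{t-1}).
$$
The right-hand side is nondecreasing in $V_{t-1}$, because $t\geqslant2$. The variable $S_{t-1}$ takes at most $t$ values, so it equals an independent copy $S'_{t-1}$ with probability at least $1/t$. Thus $V_{t-1}=\frac12\mathbb{E}\|S_{t-1}-S'_{t-1}\|^2\leqslant\frac{t-1}{2t}R^2$, and $Q_t\leqslant\big(\frac{t-1}3+\frac{t-1}6+\frac12\big)R^2=tR^2/2$.
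\end{proof}

\paragraph{Best primal iterate.}
The false bound in the second row of the table has the right leading constant. For $t\geqslant2$, maximizing over $\delta_u$ directly in \eq{sum} bounds its right-hand side by $\frac1\mu\sum_{u=1}^t\frac{u}{u+1}d_u^2\leqslant\frac{Q_t}{\mu}+\frac M3\sum_{u=1}^{t-1}\frac1{u+1}$. Lemma~\ref{lemma:var} then gives
$$
\min_{u<t}\gp(x_u)-g_\ast\leqslant\frac{M}{t+1}\Big(1+\frac{2\log t}{3t}\Big).
$$

\end{document}
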